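\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\rm R}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The size of Pontryagin's Lagrangian manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a single-input affine system in $\R^n$ with bounded control, the Pontryagin extremals emitted from a level set of a Lyapunov function are usually treated as an $n$-dimensional Lagrangian manifold. We determine how large this set can be in the $(2n-1)$-dimensional space of points and covector directions. If $n\ge 2$ and the input field does not vanish, it has measure zero. For every $n\ge 3$ there are globally stabilizable polynomial systems for which its Hausdorff dimension is arbitrarily close to $2n-1$, and a real-analytic one for which it equals $2n-1$. In these systems the conclusion holds for every smooth strict Lyapunov function and all of its sufficiently small levels.
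\end{abstract}

\section{INTRODUCTION}

A natural way to extend a local stabilizer to a larger region is to run Pontryagin extremals backward from a level set $V=\varepsilon$ of a Lyapunov function. Nikitin \cite{Nikitin} bases a synthesis procedure on this idea. He regards the extremals as light emitted by the level set, calls their union the Lagrangian manifold $L_\varepsilon$, and reads the feedback from it. He also points out that the Hamiltonian is not smooth. Extremals may therefore branch, and nothing guarantees that $L_\varepsilon$ has dimension $n$.

Branching through an accumulation of switchings has been studied since the work of Fuller \cite{Fuller}; see \cite{Kupka}, \cite{ZB}, \cite{BS}. Near singular extremals of second order the Lagrangian manifold generically has only conic singularities \cite{Lok}. For a control with values in a triangle, \cite{ZLH} found chaotic chattering and a non-wandering set of fractional dimension. The optimal extremals of that model still fill the graph of a locally Lipschitz map \cite[Theorem 1]{ZLH}. Recently, Cantor families of branching singular curves were used in \cite{WZ} to give a counterexample to the sub-Riemannian Sard conjecture; see also \cite{LRT}. Those results concern the endpoints, in the state space, of abnormal curves of driftless systems.

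We ask how large $L_\varepsilon$ can be in the phase space. In optical terms, from how many directions can the light arrive at a point? For one input and a nonvanishing input field we give a sharp answer in every dimension $n\ge3$. The set $L_\varepsilon$ has measure zero, but for a real-analytic system it can have full Hausdorff dimension $2n-1$. For polynomial systems, the directions arriving at each point of an open set can have dimension arbitrarily close to $n-1$, the dimension of the whole sphere. No choice of strict Lyapunov function removes the effect at small levels. The examples satisfy the rank condition used in \cite{Nikitin} for planar systems, and in the plane that condition forces $\dim L_\varepsilon\le2$.

The main result is the lower bound. Its proof uses the blow-up of a chattering point, as in \cite{ZB}, \cite{ZLH}, and two ideas from dynamics. One is the horseshoe of nearly full dimension that appears in the standard map at large coupling \cite{Duarte}. The other is the blender of Bonatti and D\'{\i}az \cite{BD}. The upper bound is a flux argument of a kind familiar for measure-preserving flows \cite{Aizenman}.

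\section{PRELIMINARIES}

Let $n\ge2$ and consider the system
\begin{equation}\label{sys}
\dot x=f(x)+u\,b(x),\qquad x\in\R^n,\quad |u|\le1,
\end{equation}
where $f,b$ are $C^\infty$ vector fields and $f(0)=0$. Put $ad_fb=Db\,f-Df\,b$ and
$$
h=\langle\nu,b(x)\rangle,\qquad h_1=\langle\nu,ad_fb(x)\rangle,\qquad
H(x,\nu)=\langle\nu,f(x)\rangle-|h|.
$$
An \emph{extremal} is an absolutely continuous curve $(x,\nu)$ with $\nu\ne0$ such that, for a measurable control with $|u|\le1$ and almost all times,
\begin{equation}\label{pmp}
\dot x=f+ub,\qquad \dot\nu=-(Df+uDb)^T\nu,\qquad uh=-|h|.
\end{equation}
Along an extremal $H$ is constant and $\dot h=h_1$. Multiplying $\nu$ by a positive constant gives another extremal.

\begin{definition}
A \emph{source} is a compact set $K=\{V\le\varepsilon\}$, where $V$ is a smooth function on a neighborhood of the origin, $V(0)<\varepsilon$, and
$$
H(x,\nabla V(x))<0\quad\mbox{on } M_\varepsilon=\{V=\varepsilon\}.
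$$
A \emph{ray} is an extremal on a compact time interval that ends at a point $(x,\lambda\nabla V(x))$ with $x\in M_\varepsilon$ and $\lambda>0$. We write
$$
L_\varepsilon=\{(x,\nu/\|\nu\|):\ (x,\nu)\mbox{ lies on a ray}\}\subset\R^n\times S^{n-1},
$$
and $L_\varepsilon(x)\subset S^{n-1}$ denotes the fiber over $x$.
\end{definition}

If $V$ is a smooth strict Lyapunov function for a feedback with values in $[-1,1]$, then its sublevel sets near the origin are sources, and they shrink to the origin as $\varepsilon\to0$. Our $L_\varepsilon$ is the set of \cite{Nikitin} with the length of $\nu$ discarded. We traverse rays in the time direction of (\ref{sys}), that is, toward the source.

Throughout, $\dim$ means Hausdorff dimension. We use the following consequence of \cite[Theorem 7.7]{Mattila}.

\medskip
\noindent{\bf Slicing.} {\it Let $A\subset\R^a\times\R^c$. If the fibers of $A$ over all points of a nonempty open subset of $\R^a$ have dimension at least $\gamma>0$, then $\dim A\ge a+\gamma$.}

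\section{UPPER AND LOWER BOUNDS}

For affine systems the synthesis of \cite{Nikitin} assumes that
\begin{equation}\label{trans}
h_1\ne0\quad\mbox{at all points of $L_\varepsilon$ where } h=0.
\end{equation}
We first bound $L_\varepsilon$ with and without this assumption.

\begin{theorem}\label{upper}
Suppose that $b$ vanishes nowhere. For every source, $L_\varepsilon$ has measure zero in $\R^n\times S^{n-1}$. If (\ref{trans}) holds, then $\dim L_\varepsilon\le n$.
\end{theorem}

{\bf Proof.} We work in $\R^n\times(\R^n\setminus\{0\})$. Since $b\ne0$, the set $\Gamma=\{h=0\}$ is a smooth hypersurface. Let $Z=\{h=h_1=0\}$, and let $X_\pm$ be the vector fields (\ref{pmp}) with $u=\pm1$. Outside $Z$ extremals cross $\Gamma$ transversally. They therefore define there a local flow $F^t$, which is locally Lipschitz in the time and the initial point.

The fields $X_\pm$ are divergence free and $X_+h=X_-h=h_1$. So, on both sides of $\Gamma$, the flow-box chart $(t,\zeta)\mapsto F^t\zeta$, $\zeta\in\Gamma\setminus Z$, pulls Lebesgue measure back to
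\begin{equation}\label{flux}
\frac{|h_1(\zeta)|}{\|\nabla h(\zeta)\|}\,dt\,d\sigma(\zeta),
\end{equation}
where $\sigma$ is area on $\Gamma$. Hence $F^t$ preserves measure, and (\ref{flux}) gives the Jacobian of $(t,\zeta)\mapsto F^t\zeta$ almost everywhere on its domain.

Consider a ray starting outside the null set $\Gamma$. There are three cases.

Suppose that the ray does not meet $Z$. After normalization, its initial point lies in a locally Lipschitz image of a subset of $\R\times M_\varepsilon$. This image has dimension at most $n<2n-1$. The same holds for rays that start on $\Gamma$ and avoid $Z$. Under (\ref{trans}) all rays avoid $Z$, which proves the second assertion.

Suppose that the ray reaches $Z$ for the first time after finitely many switchings. Just before that it follows an orbit of $X_+$ or $X_-$ tangent to $\Gamma$. Such orbits consist of critical values of the smooth maps $(t,\zeta)\mapsto\exp(tX_\pm)\zeta$, $\zeta\in\Gamma$. By Sard's theorem they fill a null set. The initial point belongs to the image of this set under $F^{-t}$ for some rational $t$, and the union of these images is null.

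Finally, suppose that the ray switches infinitely often before it reaches $Z$. For some $T>0$ and some compact $C\subset\Gamma$, its initial point has infinitely many preimages in $[0,T]\times(C\setminus Z)$ under $(t,\zeta)\mapsto F^{-t}\zeta$. The measure (\ref{flux}) of $[0,T]\times C$ is finite. By the area formula, almost every point has finitely many such preimages. Countably many pairs $(T,C)$ suffice, so this case also contributes a null set.

{\bf Q.E.D.}

\medskip
In \cite{Nikitin} the assumption (\ref{trans}) is verified for planar systems by means of the condition
\begin{equation}\label{rank}
\operatorname{rank}\{b(x),ad_fb(x)\}=2\qquad\mbox{for all }x\in\R^n.
\end{equation}
In higher dimensions this condition has the opposite effect.

\begin{theorem}\label{plane}
Assume (\ref{rank}). If $n=2$, then $\dim L_\varepsilon\le2$ for every source. If $n\ge3$, then (\ref{trans}) fails for every contractible source.
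\end{theorem}

{\bf Proof.} For $n=2$, (\ref{rank}) implies (\ref{trans}), and Theorem \ref{upper} applies. Let $n\ge3$. Vector bundles over $\R^n$ are trivial, so there is a continuous nonvanishing field $\omega$ orthogonal to $b$ and $ad_fb$. Its degree on $M_\varepsilon=\partial K$ is zero. By the Poincar\'e--Hopf theorem, the degree of $\nabla V$ on $\partial K$ is the Euler characteristic of $K$, which is one. The linear homotopy between $\omega$ and $\nabla V$ must therefore vanish at some $x\in M_\varepsilon$. Then $h=h_1=0$ at $(x,\nabla V(x))$.

{\bf Q.E.D.}

\medskip
We now show that Theorem \ref{upper} is sharp for $n\ge3$. Take the double integrator, add $n-2$ stable modes, and let the speed depend on the position:
\begin{equation}\label{model}
\dot x_1=\rho(x)x_2,\qquad \dot x_2=\rho(x)u,\qquad \dot x_i=-\rho(x)x_i\quad(3\le i\le n),
\end{equation}
where $\rho>0$. The orbits do not depend on $\rho$. The feedback $u=-\tanh(x_1+x_2)$ stabilizes (\ref{model}) globally, by LaSalle's principle for $\log\cosh(x_1+x_2)+\frac12\sum_{i\ge2}x_i^2$. Arbitrarily small sources are given by $V=x_1x_2+\|x\|^2$, which is a strict Lyapunov function for $u=-x_1-x_2$.

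\begin{theorem}\label{main}
Let $n\ge3$.
\begin{itemize}
\item[i.] For every $\gamma\in(0,1)$ there are a positive polynomial $\rho$, a nonempty open set $O\subset\R^n$ and a neighborhood $\mathcal N$ of the origin such that (\ref{model}) satisfies (\ref{rank}) and, for every source $K\subset\mathcal N$,
$$
\dim L_\varepsilon(x)\ge n-2+\gamma\quad\mbox{for all }x\in O,\qquad
\dim L_\varepsilon\ge2n-2+\gamma .
$$
\item[ii.] There are a positive real-analytic $\rho$ and a neighborhood $\mathcal N$ of the origin such that (\ref{model}) satisfies (\ref{rank}) and $\dim L_\varepsilon=2n-1$ for every source $K\subset\mathcal N$.
\end{itemize}
\end{theorem}

The proof rests on three lemmas. Lemma \ref{axis} shows that every small source emits singular rays along the subspace $x_1=x_2=0$. Lemmas \ref{cantor} and \ref{burst} produce a large set of chattering extremals that merge into these rays.

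We begin by simplifying (\ref{pmp}). Write $z=(x_1,x_2)$, $k=n-2$ and $\Lambda=1/\rho-1$. For a constant $\beta>0$ we use, on the half-space $x_3>0$, the coordinates
$$
z,\qquad \tau=\log(x_3/\beta),\qquad y=(y_2,\dots,y_k),\quad y_i=x_{i+2}/x_3 .
$$
Let $p_1,p_2,p_\tau,p_y$ be the components of $\nu$ in these coordinates, and put $p=(p_1,p_2,p_y)$. They do not depend on $\beta$. For $n=3$ the variables $y$ and $p_y$ are absent.

From now on $t$ is the time whose differential is $\rho$ times that of the original time. Substitution in (\ref{pmp}) shows that the extremals with $H=-1$ become the extremals of the Hamiltonian $p_1x_2+p_2u-p_\tau+1+\Lambda$ on its zero level. Thus they are given by
\begin{equation}\label{red}
\begin{gathered}
\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot\tau=-1,\qquad \dot y=0,\qquad up_2=-|p_2|,\\
\dot p_1=-\Lambda_{x_1},\qquad \dot p_2=-p_1-\Lambda_{x_2},\qquad \dot p_y=-\Lambda_y,
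\end{gathered}
\end{equation}
together with $p_\tau=p_1x_2-|p_2|+1+\Lambda$. The remaining equation $\dot p_\tau=-\Lambda_\tau$ follows from (\ref{red}). At a fixed $x$, the normalization $H=-1$ makes $p$ a locally Lipschitz function of the direction of $\nu$ on the set $\{H<0\}$. It therefore suffices to bound dimensions from below in the variable $p$.

Our speeds will have three properties.
\begin{itemize}
\item[(A)] $\Lambda$ is invariant under $z\mapsto-z$ and vanishes when $z=0$.
\item[(B)] $\frac12x_1^2\le\Lambda\le2(x_1^2+x_2^4)$ near the origin of $\R^n$.
\item[(C)] $\rho_{x_2}=0$ when $x_3=0$.
\end{itemize}
By (A), $\nabla\Lambda=0$ when $z=0$. Property (C) implies (\ref{rank}). Indeed, modulo $b$,
$$
ad_fb=-\rho\,(\rho+x_2\rho_{x_2},\ 0,\ -x_3\rho_{x_2},\dots,-x_n\rho_{x_2}).
$$
If the third component vanishes, then $\rho_{x_2}=0$ and the first component does not vanish.

\begin{lemma}\label{axis}
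Assume (A) and (B). There is a neighborhood $\mathcal N$ of the origin with the following property. For every source $K\subset\mathcal N$ and every $y$ with $\|y\|\le1$, there is $p^*\in\R^{n-3}$ such that, for all $\beta\ge1$, the point $x=(0,0,\beta,\beta y)$ with the covector $p=(0,0,p^*)$ lies on a ray.
\end{lemma}

{\bf Proof.} We adapt the classical argument for finite arrival time in Fuller's problem; compare \cite[Lemma 3]{ZLH}. Put $R(z)=|x_1|^{1/2}+|x_2|$. There is a constant $C\ge2$ for which the system $\ddot x_1=u$, $|u|\le1$, has the following two properties.
\begin{itemize}
\item Any $z$ is reached from $0$ in time at most $CR(z)$, along a trajectory on which $R\le CR(z)$ and $\int2(x_1^2+x_2^4)\,dt\le CR(z)^5$.
\item Any trajectory with $R(z(t))=s$ satisfies $\int_{t-s}^t\frac12x_1^2\ge s^5/C$.
\end{itemize}
The scaling $(x_1,x_2,t)\mapsto(\lambda^2x_1,\lambda x_2,\lambda t)$ reduces both to $R=1$. The first then follows by using controls with one switching. The second holds because a sequence with $|\ddot x_1|\le1$ that tends to zero in $L^2(0,1)$ tends to zero in $C^1[0,1]$.

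Choose $\theta\in(0,1)$ so that (B) holds on
$$
Q=\{R(z)\le\theta,\ \|(x_3,\dots,x_n)\|\le2\theta\}.
$$
Choose $\delta>0$ with $C^2\delta\le\theta/2$ and $C\delta\sum_{i\ge0}(1-C^{-2})^{i/5}<1/2$. Let $\mathcal N=\{R(z)<\delta,\ |x_3|<\theta/3\}$.

Among the trajectories in $Q$ that lead from $(0,0,\theta,\theta y)$ to $K$, minimize the original travel time $T+\int_0^T\Lambda\,dt$. The control $u=0$ is admissible and $\Lambda\ge0$ on $Q$, so a minimizer exists by Arzel\`a's theorem. It ends on $M_\varepsilon$, and $T>1$ because $x_3=\theta e^{-t}$.

Write $R(t)=R(z(t))$ and $J(t)=\int_0^t\Lambda$, and extend $z$ and $J$ by zero to $t<0$. The second property gives
\begin{equation}\label{J1}
R(t)^5\le C\bigl(J(t)-J(t-R(t))\bigr).
\end{equation}
On $[0,t]$ we may instead wait at $z=0$ and then move to $z(t)$, without changing $x_3,\dots,x_n$. Optimality and the first property give
\begin{equation}\label{J2}
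J(t)\le CR(t)^5\qquad\mbox{whenever } CR(t)\le\min(t,\theta).
\end{equation}
In particular $J(T)\le C\delta^5$, and (\ref{J1}) yields $R(t)\le C\delta$ for all $t$. Thus the minimizer stays in the interior of $Q$, and (\ref{J2}) applies on $[1/2,T]$. On this interval
$$
J(t-R(t))\le(1-C^{-2})J(t).
$$
Put $t_0=1$ and $t_{i+1}=t_i-R(t_i)$. By induction, $t_i>1/2$,
$$
J(t_i)\le C\delta^5(1-C^{-2})^i,\qquad R(t_i)\le C\delta(1-C^{-2})^{i/5}.
$$
Hence $J(1/2)=0$, and so $z=0$ and $u=0$ on $[0,1/2]$.

The constraint $Q$ is inactive. By the maximum principle and its transversality condition \cite{Pontryagin}, the minimizer lifts to a ray. On this ray $H<0$, and we normalize $H=-1$. On $[0,1/2]$, equations (\ref{red}) force $p_2=0$, then $p_1=0$, and $p_y$ equals a constant $p^*$. The formulas $z=0$, $u=0$, $p=(0,0,p^*)$ continue this extremal to all $t<0$, where $x_3$ takes every value greater than $\theta$.

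{\bf Q.E.D.}

\medskip
The next lemma isolates the dynamical mechanism. Fix an integer $m\ge100k$ and put $N=8km$. Let
$$
q_j=-1+\frac{8j-4}N,\qquad I_j=\Bigl[q_j-\frac3N,\ q_j+\frac3N\Bigr],\qquad 1\le j\le2km.
$$
These intervals lie in $[-1+1/N,1-1/N]$ and are at least $2/N$ apart. Give them labels
$$
c_j\in\{\pm20k\,e_1,\dots,\pm20k\,e_k\}\subset\R^k,
$$
using each label $m$ times. For $\tau_0\in(0,1]$ set
$$
B=\{(q,\bar q,w,\tau):\ |q|\le1,\ |\bar q|\le1,\ w\in\R^k,\ \|w\|\le1,\ 0\le\tau\le\tau_0\}
$$
and $B_j=B\cap\{q\in I_j\}$. A \emph{crossing curve} is a subset of $B$ that is the graph of a $(3/N)$-Lipschitz map $q\mapsto(\bar q,w,\tau)$ defined on $[-1,1]$.

\begin{lemma}\label{cantor}
Let $\Phi=(q^+,\bar q^+,w^+,\tau^+)$ be defined on $\bigcup B_j$, with $0\le\tau^+\le\tau$. Let $0<\kappa\le1/N$, and suppose that on each $B_j$ the following hold.
\begin{itemize}
\item[(a)] The difference between $\Phi$ and the affine map
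\begin{equation}\label{affine}
\Bigl(N(q-q_j)-\bar q-\tfrac67w_1,\ q,\ w,\ \tau\Bigr)
\end{equation}
has supremum norm and Lipschitz constant at most $1/N$.
\item[(b)] $\|w^+-w+\kappa c_j\|\le10\kappa$ wherever $|q^+|\le1$.
\end{itemize}
Then, on every crossing curve, the values of $q$ at which all iterates of $\Phi$ are defined form a set of dimension at least $\log m/\log(2N)$.
\end{lemma}

{\bf Proof.} Restrict $\Phi$ to the part of a crossing curve over $I_j$. By (a), the difference quotients of $q^+$ lie in $[N-1,N+1]$. At the two ends of $I_j$ the values of $q^+$ have opposite signs and modulus at least $3-\frac{13}7-\frac1N>1$. So $q^+$ maps a closed subinterval $I_j'$ onto $[-1,1]$. The map $(\bar q^+,w^+,\tau^+)$ is $2$-Lipschitz in $q$, hence $(3/N)$-Lipschitz in $q^+$. Also $|\bar q^+|\le|q|+1/N\le1$. The image of the piece over $I'_j$ is therefore a crossing curve, provided that $\|w^+\|\le1$ on it.

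We check this for $m$ indices $j$. Let $\omega$ be the value of $w$ at $q=0$, and choose a label $c$ with $\langle\omega,c\rangle\ge20\|\omega\|$. Since $\|w-\omega\|\le3/N$, we have $\langle w,c\rangle\ge20\|w\|-1$ on the whole curve. Let $c_j=c$. Over $I_j'$, condition (b) gives $w^+=w+\kappa g$ with $\|g+c\|\le10$, so $\|g\|\le30k$. If $\|w\|\le1/2$, then $\|w^+\|\le1/2+30k/N\le1$. Otherwise $\langle w,g\rangle\le1-10\|w\|\le-4$, and
$$
\|w^+\|^2\le\|w\|^2-8\kappa+900k^2\kappa^2\le1
$$
because $N\ge800k^2$.

Repeating this step gives nested closed intervals in $[-1,1]$, each with $m$ children. On an interval of generation $i$, the $q$-component of $\Phi^i$ is $(2N)^i$-Lipschitz and sends the children into distinct intervals $I_j$. By induction, distinct intervals of generation $i$ are at least $(2N)^{-i}$ apart.

Give each interval of generation $i$ the mass $m^{-i}$. A set of diameter $\Delta$ with $(2N)^{-i-1}\le\Delta<(2N)^{-i}$ then has mass at most $m^{-i}\le m\Delta^{\log m/\log(2N)}$. The mass distribution principle gives the stated bound for the limiting Cantor set.

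{\bf Q.E.D.}

\medskip
We now realize $\Phi$ as the map from one switching of (\ref{red}) to the next. A function \emph{vanishes to order $D$} on a set if all its derivatives of order less than $D$ vanish there.

\begin{lemma}\label{burst}
For every $\gamma\in(0,1)$ there are an integer $D\ge1$ and a polynomial $\Lambda_0(z,\tau,y)$, all of whose monomials have even degree at least six in $z$, with the following property.

Let $\beta>0$, assume (A), and suppose that $\Lambda-\Lambda_0$ vanishes to order $D$ on $\{z=0,\ \tau=0\}$. Then there is a nonempty open set $O\subset\{\tau>0,\ \|y\|<1\}$ such that, for all $x\in O$ and $p^*\in\R^{n-3}$, the set of those $p$ for which a solution of (\ref{red}) leads from $(x,p)$ to
\begin{equation}\label{junction}
z=0,\qquad\tau=0,\qquad p=(0,0,p^*)
\end{equation}
has dimension at least $n-2+\gamma$.
\end{lemma}

{\bf Proof.} Fix $m\ge100k$ with $\log m/\log(16km)\ge\gamma$. We shall choose, in this order, a small $r>0$, polynomials $\ell^1,\dots,\ell^k$ in two variables, an integer $d$, and small numbers $\mu,y_0>0$. Only $\tau_0$ and $O$, which are chosen last, depend on $\Lambda$.

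\smallskip
{\it Step 1. Blow-up.} The polynomials $\ell^i(\xi,\eta)$ will be even and divisible by $(\xi^2+\eta^2)^3$. Take $d>2\max\deg\ell^i$ and put
$$
\ell=\ell^1+\sum_{i=2}^ky_i\ell^i,\qquad
\Lambda_0=\tau^d\,\ell\Bigl(\frac{x_1}{(\mu\tau)^2},\frac{x_2}{\mu\tau},y\Bigr),
$$
$$
D=d+2,\qquad\kappa=\mu(d+1).
$$
Then $\Lambda_0$ is a polynomial of the required form. For $\tau>0$ substitute
\begin{equation}\label{blow}
\begin{gathered}
x_1=(\mu\tau)^2\xi,\qquad x_2=\mu\tau\eta,\qquad dt=\mu\tau\,ds,\\
p_1=\frac{\tau^{d-1}}\mu\psi,\qquad p_2=\tau^d\phi,\qquad
p_{y_i}=p_i^*+\frac{\tau^{d+1}}{d+1}w_i\quad(2\le i\le k).
\end{gathered}
\end{equation}
By Taylor's formula, $\tilde\ell=\tau^{-d}\Lambda$ equals $\ell+\tau^2\hat\ell$, where $\hat\ell(\xi,\eta,\tau,y)$ is smooth up to $\tau=0$. With a prime for $d/ds$, the system (\ref{red}) becomes
\begin{equation}\label{scaled}
\begin{aligned}
\xi'&=\eta+2\mu\xi, &\quad \psi'&=\mu(d-1)\psi-\tilde\ell_\xi,\\
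\eta'&=u+\mu\eta, & \phi'&=\mu d\,\phi-\psi-\tilde\ell_\eta,\\
\tau'&=-\mu\tau, & w_i'&=\kappa(w_i-\tilde\ell_{y_i})\quad(2\le i\le k),
\end{aligned}
\end{equation}
where $u=-\sgn\phi$ for $\phi\ne0$. Here $y$ is a parameter and $p^*$ does not appear. By (A), the system is invariant under the reflection that changes the signs of $\xi,\eta,\psi,\phi,u$.

Define one more variable $w_1$ by
$$
E=\psi(\eta+2\mu\xi)+\phi(u+\mu\eta)+\ell=-\tfrac23+rw_1 .
$$
Suppose that $\hat\ell=0$ and $u$ is constant. Then
$$
\xi'=E_\psi,\qquad\eta'=E_\phi,\qquad\psi'=-E_\xi+\kappa\psi,\qquad\phi'=-E_\eta+\kappa\phi,
$$
so $E'=\kappa(E-\ell)$. In this case $w=(w_1,\dots,w_k)$ satisfies
\begin{equation}\label{drift}
w'=\kappa(w-v),\qquad v=\Bigl(\frac{\ell+2/3}r,\ \ell^2,\dots,\ell^k\Bigr).
\end{equation}

Put
$$
a=\xi+\tfrac12\eta^2=\tfrac12+rq,\qquad \bar a=-\xi+\tfrac12\eta^2=\tfrac12+r\bar q .
$$
The variables $(q,\bar q,w,\tau)$ are coordinates on the section $\phi=0$ near $(\xi,\eta)=(0,1)$, since $\psi$ is recovered from $E$. Define $\Phi$ by following (\ref{scaled}) with $u=-1$ to the next zero of $\phi$ and then applying the reflection. Clearly $0\le\tau^+\le\tau$. If $\hat\ell=0$, then (\ref{drift}) gives
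\begin{equation}\label{g}
w^+-w=\kappa g,\qquad g=\int(w-v)\,ds,
\end{equation}
where the integral is taken over this arc.

\smallskip
{\it Step 2. The limit system.} In this step $\mu=0$, $y=0$ and $\hat\ell=0$, and smooth functions take the place of the polynomials. Let $\chi$ be a smooth even function with support in $(-\frac12,\frac12)$ and $\int\chi=1$. Set
\begin{equation}\label{ells}
\begin{aligned}
\ell^1&=5\xi^2-4\eta^2+U_1(|\xi|+\tfrac12\eta^2)\chi(\eta),\\
\ell^i&=U_i(|\xi|+\tfrac12\eta^2)\chi(\eta)\qquad(2\le i\le k).
\end{aligned}
\end{equation}
Here the $U_i$ are smooth, have support in $[\frac12-r,\frac12+r]$, and for $q$ near $I_j$ are given by
$$
U_1(\tfrac12+rq)=rc_{j,1}+r^2\Bigl(\tfrac76N(q-q_j)^2-\tfrac{23}3q^2\Bigr),\qquad
U_i(\tfrac12+rq)=c_{j,i}\quad(i\ge2).
$$
For $r<1/4$ the terms containing $U_i$ vanish near $\xi=0$. So the functions (\ref{ells}) are smooth and even.

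Start from $B_j$ with $u=-1$. Then $a$ and $w$ are constant, and $\eta$ decreases at unit speed from $\eta_-=\sqrt{1+r(q+\bar q)}$. Writing $U_{1,a}=dU_1/da$, we have
\begin{equation}\label{arc}
\begin{aligned}
\frac{d\psi}{d\eta}&=10\bigl(a-\tfrac12\eta^2\bigr)+U_{1,a}(a)\chi,\\
\frac{d\phi}{d\eta}&=\psi-8\eta+U_{1,a}(a)\,\eta\chi+U_1(a)\frac{d\chi}{d\eta}.
\end{aligned}
\end{equation}
The constants $U_1(a)$ and $U_{1,a}(a)$ are $O(r)$. Hence the solution is $O(r)$-close in $C^1$ to the one with $a=\frac12$, $\eta_-=1$, $E=-\frac23$ and $U_1=0$, namely
\begin{equation}\label{central}
\psi_0=5\eta-\tfrac53\eta^3,\qquad \phi_0=\tfrac1{12}(1-\eta^2)(23+5\eta^2).
\end{equation}
For small $r$, therefore, $\phi$ is positive until $\eta=-\eta_+$, where $\eta_+=1+O(r)$, and its zeros at both ends are simple. In particular $u=-1$ agrees with the rule $u=-\sgn\phi$. After the reflection,
$$
\bar q^+=q,\qquad w^+=w,\qquad\tau^+=\tau,\qquad\eta_+=\sqrt{1+r(q+q^+)} .
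$$

At both ends of the arc $\psi=(E-\ell)/\eta$. Integrating the first equation in (\ref{arc}) gives
\begin{equation}\label{EL}
G(a,\eta_-,E)+G(a,\eta_+,E)+U_{1,a}(a)=0,
\end{equation}
where
$$
G(a,\eta,E)=\frac{5a^2-E}\eta+(5a-4)\eta-\frac5{12}\eta^3 .
$$
At $(\frac12,1,-\frac23)$ we have $G=0$, $G_a=10$, $G_\eta=-\frac{14}3$ and $G_E=-1$. Divided by $r$, equation (\ref{EL}) is smooth in $(r,q,\bar q,q^+,w_1)$ up to $r=0$, where it reads
$$
20q-\tfrac73(2q+\bar q+q^+)-2w_1+\tfrac73N(q-q_j)-\tfrac{46}3q=0 .
$$
This is $q^+=N(q-q_j)-\bar q-\frac67w_1$. By the implicit function theorem, $\Phi$ tends to the map (\ref{affine}) in $C^1(B_j)$ as $r\to0$.

Next we evaluate the integral $g$ in (\ref{g}). The function
$$
A(a,\eta_-,\eta_+)=\int_{-\eta_+}^{\eta_-}\Bigl(5\bigl(a-\tfrac12\eta^2\bigr)^2-4\eta^2+\tfrac23\Bigr)d\eta
$$
vanishes at $(\frac12,1,1)$. This is the reason for the coefficients $5$ and $-4$ in (\ref{ells}). Its partial derivatives at that point are $\frac{20}3$, $-\frac{10}3$, $-\frac{10}3$. Consequently
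$$
g+c_j=2w-\tfrac53(2q-\bar q-q^+)\,e_1+O(r).
$$
Fix $r$ so small that (a) of Lemma \ref{cantor} holds with $1/(2N)$ in place of $1/N$, and that
\begin{equation}\label{nine}
\|g+c_j\|\le9\qquad\mbox{wherever }|q^+|\le11/10 .
\end{equation}

We need one more property. Start at any point of $B$ and integrate backward with $u=+1$ down to $\eta=2/3$. On this arc $\chi=0$, and the solution is $O(r)$-close in $C^1$ to the reflection of (\ref{central}). Decreasing $r$ if necessary, we obtain:
\begin{equation}\label{incoming}
\mbox{on this arc $\phi<0$, except for a simple zero on the section.}
\end{equation}

\smallskip
{\it Step 3. Perturbation.} For small $r$ all these arcs lie in the interior of the compact annulus $\frac14\le|\xi|+\frac12\eta^2\le\frac34$. Keep $\hat\ell=0$ and $\tau_0=1$ for the moment. The zeros of $\phi$ are simple, so the sign properties of $\phi$ persist under $C^3$-small changes of the $\ell^i$ on the annulus and under small changes of $\mu$, $\mu d$ and $y$. Under such changes $\Phi$ varies continuously in $C^1(B_j)$, and $g$ varies continuously in $C^0(B_j)$.

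Divide the functions (\ref{ells}) by $(\xi^2+\eta^2)^3$ and approximate the quotients by polynomials in $C^3$ on the annulus. Take even parts and multiply back by $(\xi^2+\eta^2)^3$. This defines the polynomials $\ell^i$, and we then fix $d$. Next choose $\mu>0$ and $y_0\in(0,1)$ small, with $\kappa\le1/N$; Step 4 uses one further bound on $\mu$ that depends only on $r$ and $N$. By (\ref{g}) and (\ref{nine}), these choices can be made so that, for $\|y\|\le y_0$,
\begin{itemize}
\item (a) holds with $3/(4N)$ in place of $1/N$;
\item $\|w^+-w+\kappa c_j\|\le\frac{19}2\kappa$ wherever $|q^+|\le21/20$.
\end{itemize}
The polynomial $\Lambda_0$ is now determined.

Finally restore the term $\tau^2\hat\ell$. Along solutions $\tau(s)=\tau(0)e^{-\mu s}$. So for small $\tau$ this term changes the solutions, and the map $\Phi$, by $\tau^2$ times a smooth function. The change tends to zero in $C^1$ as $\tau_0\to0$, while $\kappa$ stays fixed. For small $\tau_0$, all hypotheses of Lemma \ref{cantor} and the sign properties, including (\ref{incoming}), hold for $\|y\|\le y_0$.

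Suppose that all iterates of $\Phi$ are defined at a point with $\tau>0$. Undoing the reflections gives a solution of (\ref{scaled}) for all $s\ge0$ on which $\xi,\eta,\psi,\phi,w$ are bounded. Since $\dot\tau=-1$, it occupies a finite interval of the time $t$. By (\ref{blow}), it arrives at (\ref{junction}).

\smallskip
{\it Step 4. The fiber over a point.} The variables $(\xi,\eta,\tau,y)$ are coordinates on the region $\tau>0$ of the state space. Let $O$ be a small neighborhood of the point
$$
\eta=\tfrac34,\qquad\bar a=\tfrac12,\qquad\tau=\tfrac12\tau_0,\qquad y=0 .
$$
Fix $x\in O$ and follow the control $u=+1$ from $x$. Along this trajectory
$$
a'=2\eta+2\mu a\ge1,\qquad\bar a'=2\mu\bar a,\qquad\tau'=-\mu\tau .
$$
Thus $q$ runs through $[-1,1]$ within time $s\le1$. If $\mu$ is small in terms of $r$ and $N$, then on this stretch $|\bar q|\le1$, $0<\tau\le\tau_0$, and $(\bar q,\tau)$ is a $(3/N)$-Lipschitz function of $q$. Every constant $w$ in the unit ball therefore gives a crossing curve. By Lemma \ref{cantor} and slicing, the set $\mathcal S$ of pairs $(q,w)$ for which all iterates of $\Phi$ are defined has dimension at least $k+\gamma$.

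For $(q,w)\in\mathcal S$, integrate backward with $u=+1$ from the corresponding point of the section to $x$. By (\ref{incoming}), this gives a solution of (\ref{red}). We obtain a covector $p$ at $x$ from which (\ref{junction}) is reached. The pair $(q,w)$ is recovered from $p$ by following the solution to the first zero of $p_2$. That zero is simple, so the recovery map is smooth near each of these covectors. It maps them onto $\mathcal S$, and hence they form a set of dimension at least $k+\gamma=n-2+\gamma$.

{\bf Q.E.D.}

\medskip
{\bf Proof of Theorem \ref{main}.} Call a polynomial in $x$ \emph{admissible} if all its monomials have even degree at least six in $z$.

i. Take $D$ and $\Lambda_0$ from Lemma \ref{burst}, and let $\beta=1$. In the original coordinates, $\Lambda_0/x_3^2$ is a polynomial in the variables other than $x_3$, with coefficients analytic in $x_3>0$. Replace each coefficient by its Taylor polynomial of degree $D$ at $x_3=1$. This gives an admissible polynomial $P_0$ such that $x_3^2P_0-\Lambda_0$ vanishes to order $D$ on $\{x_3=1\}$. Put
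$$
P=(1-x_3)^{2D}(x_1^2+x_3^2x_2^4)+x_3^2P_0,\qquad \rho=\sum_{i=0}^{2D}(-P)^i .
$$
The polynomial $\rho$ is positive. Indeed, it equals $(1+P^{2D+1})/(1+P)$ where $P\ne-1$, and $2D+1$ where $P=-1$.

Near $P=0$, the difference $\Lambda-P$ is $P^{2D+1}$ times an analytic function. Hence $\Lambda-\Lambda_0$ vanishes to order $D$ on $\{z=0,\ x_3=1\}$. Property (A) is clear, and (C) holds because $P=x_1^2$ when $x_3=0$. Since $P_0=O(\|z\|^6)$, we have
$$
\Lambda=(1+o(1))(x_1^2+x_3^2x_2^4)\qquad\mbox{as }x\to0,
$$
which gives (B).

Take $\mathcal N$ from Lemma \ref{axis} and $O$ from Lemma \ref{burst}. Let $K\subset\mathcal N$ be a source and let $x\in O$. Apply Lemma \ref{axis} to the $y$-coordinate of $x$, and use the resulting $p^*$ in Lemma \ref{burst}. Every extremal from $x$ that arrives at (\ref{junction}) continues along a ray to $K$. Thus $\dim L_\varepsilon(x)\ge n-2+\gamma$. Slicing over $O$ gives $\dim L_\varepsilon\ge2n-2+\gamma$.

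ii. We place infinitely many junctions on the same singular rays. Let $\gamma_j\to1$, and take $D_j$ and $\Lambda_{0,j}$ from Lemma \ref{burst}, used with $\beta=j$, $j=1,2,\dots$. Truncating Taylor series as above gives admissible polynomials $P_j$ such that $x_3^2P_j-\log(1+\Lambda_{0,j})$ vanishes to order $D_j$ on $\{z=0,\ x_3=j\}$.

By the Weierstrass product theorem there is a real entire function $\sigma(\zeta)$ with $\sigma(0)=1$ and a zero of order exactly $D_j$ at each $j$. Put
$$
\sigma_j(\zeta)=\frac{\sigma(\zeta)}{(\zeta-j)^{D_j}},\qquad
g_j(\zeta)=\sigma_j(\zeta)\,(\zeta/j)^{l}\,T_{j,l}(\zeta),
$$
where $T_{j,l}$ is the Taylor polynomial of degree $D_j-1$ at $j$ of the function $(\zeta/j)^{-l}/\sigma_j(\zeta)$. Then $g_j-1$ vanishes to order $D_j$ at $j$, and $g_j$ vanishes to order $D_i$ at each positive integer $i\ne j$.

The coefficients of $T_{j,l}$ grow polynomially in the integer $l$. For large $l=l(j)$ we therefore have $|g_j(x_3)P_j(x)|\le2^{-j}$ on the complex polydisc of radius $j/2$. Hence
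$$
\Psi=\sigma(x_3)(x_1^2+x_3^2x_2^4)+x_3^2\sum_{j\ge1}g_j(x_3)P_j(x)
$$
is a real entire function. Set $\rho=e^{-\Psi}$, so that $\Lambda=e^\Psi-1$.

Properties (A), (B), (C) hold as in part i. For every $j$, the difference $\Lambda-\Lambda_{0,j}$ vanishes to order $D_j$ on $\{z=0,\ x_3=j\}$. The neighborhood $\mathcal N$ of Lemma \ref{axis} serves all $\beta\ge1$ at once. So every source in $\mathcal N$ has $\dim L_\varepsilon\ge2n-2+\gamma_j$ for all $j$, and $\dim L_\varepsilon=2n-1$.

{\bf Q.E.D.}

\medskip
The rays constructed in Theorem \ref{main} are normal, since $H=-1$, and all their switchings before the junction (\ref{junction}) satisfy $h_1\ne0$. We do not claim that they are optimal. The systems (\ref{model}) are special, and the theorem says nothing about generic pairs $(f,b)$. We also do not know whether a polynomial system can attain the dimension $2n-1$ exactly.

\begin{thebibliography}{99}

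\bibitem{Aizenman} M. Aizenman, A sufficient condition for the avoidance of sets by measure preserving flows in $\R^n$, {\it Duke Math. J.} 45 (1978).

\bibitem{BS} F. Boarotto and M. Sigalotti, Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities, arXiv:1705.10055.

\bibitem{BD} C. Bonatti and L. J. D\'{\i}az, Persistent nonhyperbolic transitive diffeomorphisms, {\it Ann. of Math.} 143 (1996), 357--396.

\bibitem{Duarte} P. Duarte, Plenty of elliptic islands for the standard family of area preserving maps, {\it Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 11 (1994), 359--409.

\bibitem{Fuller} A. T. Fuller, Study of an optimum non-linear control system, {\it J. Electronics and Control} 15 (1963), 63--71.

\bibitem{Kupka} I. Kupka, The ubiquity of Fuller's phenomenon, in {\it Nonlinear Controllability and Optimal Control}, Dekker, 1990, 313--350.

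\bibitem{LRT} A. Lerario, L. Rizzi and D. Tiberio, A sub-Riemannian endpoint map with no regular values, arXiv:2609.05991.

\bibitem{Lok} L. V. Lokutsievskii, Generic structure of the Lagrangian manifold in chattering problems, {\it Math. Notes} 95 (2014), 786--794.

\bibitem{Mattila} P. Mattila, {\it Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{Nikitin} S. Nikitin, Pontryagin's principle of stabilization, arXiv preprint, December 2006.

\bibitem{Pontryagin} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, {\it The Mathematical Theory of Optimal Processes}, Interscience, 1962.

\bibitem{WZ} B. Wang and I. Zelenko, An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps, arXiv:2610.24080.

\bibitem{ZB} M. I. Zelikin and V. F. Borisov, {\it Theory of Chattering Control}, Birkh\"auser, 1994.

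\bibitem{ZLH} M. I. Zelikin, L. V. Lokutsievskiy and R. Hildebrand, Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side, arXiv:1506.02320.

\end{thebibliography}

\end{document}
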